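# Sharp Selection Bounds under Total Positivity: How Close Trimming Can Come to Heckman's Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Zhao and Poskitt (2024) bound the gender wage gap for latent employment types and tighten the bounds by ranking the types' mean wages. This paper determines how much further the bounds tighten when the ranking is strengthened to total positivity of a given order. Positively dependent Gaussian and Frank selection models satisfy this nonparametric restriction at every order. With a discrete instrument and an observable nondegeneracy condition, the sharp bounds are trimming bounds for an explicitly smoothed wage. With a binary instrument, orders beyond the likelihood ratio order add nothing. In Heckman's normal model with positive selection, the sharp upper bound for always-working men converges to Heckman's corrected mean if and only if an explicit sum over instrument values diverges, and we find the exact leading error. Under the Frank copula a gap always remains. Finally, in the normal model with about $\log n$ suitably spaced instrument values, the best upper confidence limit valid under total positivity and a fourth-moment bound overshoots by $(C+o(1))/\sqrt{\log n}$, with $C$ explicit.

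## 1 Introduction

This paper makes two contributions to the analysis of gender gaps under sample selection. The first is a sharp description of what can be learned by ranking employment types, for a hierarchy of increasingly strong rankings. The second is a set of lower bounds showing where the improvement stops, both in the population and in samples.

Our starting point is Sun, Zhao and Poskitt (2024), henceforth SZP. In their model, young children lower women's employment and raise men's. As a result, every type for which women's wages are seen lies inside one pool of men who always work. The instrument never divides this pool, and SZP trim it. The instrument does reveal the wage distribution of the men just outside the pool. We ask how much those men can tell us about the types inside it.

Trimming bounds go back to Horowitz and Manski (1995), Zhang and Rubin (2003) and Lee (2009). Mean or stochastic dominance is used to tighten selection bounds by Blundell et al. (2007), Blanco et al. (2013) and Bartalotti et al. (2023). Mogstad et al. (2018) impose shape restrictions on conditional means. Marx (2020) and Tan et al. (2026) use entire identified distributions, but their baseline bounds treat each gap between propensity scores separately. Chen et al. (2026) and Park et al. (2026) limit the differences between strata through sensitivity parameters. We instead strengthen dominance in a way that links the distributions across gaps and needs no such parameter.

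A different tradition specifies the dependence between wages and employment. Heckman (1979) assumes normality. Arellano and Bonhomme (2017) and Maasoumi and Wang (2019) use parametric copulas, notably Frank's. Our assumption keeps an ordinal property shared by these models and drops their functional forms. In the normal model its strength comes from a tail of the wage distribution, a theme that appears under different assumptions in D'Haultfœuille and Maurel (2013).

The mathematical tools are classical. Our recursion is the reduction of Whitney (1952), also known as Neville elimination (Gasca and Peña, 1992). Our cones are generalized convexity cones (Karlin and Studden, 1966), and the normal limit is related to the inversion formulas of Hirschman and Widder (1955). Sets defined by monotonicity and majorization are studied by Kleiner et al. (2021). To our knowledge, the sharp bounds and limits derived here are new.

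There are three main findings. Firstly, with $k+1$ instrument values and total positivity of order $r$, the sharp bounds are computed from the nearest $\min(k,r-1)$ outside types, provided the outside types are nondegenerate. With SZP's binary instrument the answer has a closed form. It can be a single point in a case where the sharp mean dominance interval is as wide as SZP's.

Secondly, in the normal model with positive selection, high orders and many instrument values drive the upper bound down to Heckman's value. Employment rates need not approach zero or one. No fixed order achieves this, and neither does mean or stochastic dominance. Under the Frank copula, even infinite order leaves a gap.

Thirdly, sampling error slows the convergence to the rate $1/\sqrt{\log n}$. For the normal design and fourth-moment class of Section 5, we prove upper and lower bounds with the same constant.

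Section 2 sets out the model and Section 3 derives the bounds. Section 4 applies them to two selection models, Section 5 treats inference, and Section 6 concludes. Proofs are in the Appendix.

## 2 The Basic Model

Let $D=1$ denote men and $D=0$ women. The instrument $Z\in\{0,\dots,k\}$ may be read as the number of young children. We observe $D$, $Z$, employment $S$, and the log wage $Y=Y^*(D)$ when $S=1$. Covariates are handled by conditioning and are omitted.

**Assumption 1.** $S=1[V<h(D,Z)]$ with $V$ uniform on $(0,1)$, and $(D,Z)\perp(Y^*(0),Y^*(1),V)$. Potential wages are integrable and every $(D,Z)$ cell has positive probability.

**Assumption 2.** $0<h(0,k)<\dots<h(0,0)<h(1,0)<\dots<h(1,k)<1$.

For $k=1$, this is SZP's basic model with all five types present.

### 2.1 Types and Identified Distributions

Write $h_j=h(1,j)$ and $J=k+2$. Let $p_1<\dots<p_{J-1}$ be the women's employment rates, and put $p_0=0$ and $p_J=h_0$.

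*Pooled type* $i$ has $p_{i-1}\le V<p_i$ and share $\pi_i=p_i-p_{i-1}$. *Marginal type* $j$ has $h_{j-1}\le V<h_j$. When $k=1$, the pooled types are SZP's Types 1, 2 and 4, and the marginal type is their Type 12.

Define the measures
$$G_i(A)=P(Y^*(1)\in A,\ \text{pooled type }i),\qquad H_j(A)=P(Y^*(1)\in A,\ \text{marginal type }j),$$
and let $F=G_1+\dots+G_J$. We write $|G|$ for total mass. Since
$$P(Y\in\cdot\,,S=1\mid D=1,Z=z)=F+H_1+\dots+H_z,$$
the men's data identify $F$ and each $H_j$, as in Imbens and Rubin (1997). In particular, men's mean wage in Type 12, which SZP only bound, is point identified.

The same differencing identifies women's mean wage in pooled types $1,\dots,J-1$. Bounding the gender gap for these types is therefore equivalent to bounding
$$\mu_i=\mathbb E[Y^*(1)\mid\text{pooled type }i].$$

### 2.2 Existing Bounds

Let $\bar\mu=h_0^{-1}\int y\,dF$, and let $T_0(p)$ be the largest value of $\int y\,dG$ over $0\le G\le F$ with $|G|=p$. Under mean dominance, both of SZP's intersections for Type 1 are attained at $Z=0$. Their interval for $\mu_1$ is thus $[\bar\mu,\ T_0(p_1)/p_1]$.

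## 3 Further Assumptions and Tighter Bounds

### 3.1 Total Positivity Assumption

A list of finite measures $(P_1,\dots,P_m)$ is *totally positive of order* $r$, written $TP_r$, if
$$\det\big[P_{i_a}(A_b)\big]_{a,b=1}^{s}\ge0\tag{1}$$
for all $s\le r$, all $i_1<\dots<i_s$ and all intervals $A_1<\dots<A_s$. Call an interval *charged* if it has positive mass under $F+\sum_jH_j$. Fix $r\in\{2,3,\dots,\infty\}$.

**Assumption 3.**

(a) The list $(H_k,\dots,H_1,G_J,\dots,G_1)$ is $TP_r$.

(b) For the list $(H_k,\dots,H_1)$, inequality (1) is strict on charged intervals for all $s\le r$.

Part (b) concerns identified distributions only. For $k=1$ it says that Type 12 has positive mass on every charged interval.

For $r=2$, part (a) ranks the types by likelihood ratio. This implies stochastic dominance and SZP's mean dominance for men. Order 3 further implies that the probability of any wage bracket is single-peaked across types (Karlin, 1968). The assumption is invariant to strictly increasing transformations of the wage. Negative selection is covered by replacing $Y$ with $-Y$.

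### 3.2 Derivation of Bounds

Let $\ell=\min(k,r-1)$. Let $\mathcal C_\ell$ be the convex cone of finite measures $G$ for which $(H_\ell,\dots,H_1,G)$ is $TP_\infty$. Define
$$T_\ell(p)=\sup\Big\{\int y\,dG:\ G\in\mathcal C_\ell,\ F-G\in\mathcal C_\ell,\ |G|=p\Big\}.\tag{2}$$

This problem has an explicit solution. Suppose first that employed men's wages have support $y_1<\dots<y_N$, and treat measures as row vectors. For a positive vector $u$, let
$$K_u(a,b)=\frac{u_b\,1[b\ge a]}{u_a+\dots+u_N}.$$
Start with $B$ equal to the identity. For $j=\ell,\ell-1,\dots,1$ in turn, replace $B$ by $K_uB$, where $u=H_jB^{-1}$.

**Theorem 3.1 (Sharp Bounds).** *Let Assumptions 1–3 hold.*

*(a) The identified set for $(\mu_1,\dots,\mu_J)$ consists of the vectors satisfying*
$$\mu_1\ge\dots\ge\mu_J,\qquad\sum_{a\le i}\pi_a\mu_a\le T_\ell(p_i)\quad(i<J),\qquad\sum_{a\le J}\pi_a\mu_a=h_0\bar\mu.$$
*In particular, the following bounds are sharp:*
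$$\frac{h_0\bar\mu-T_\ell(p_{i-1})}{h_0-p_{i-1}}\le\mu_i\le\frac{T_\ell(p_i)}{p_i}.$$

*(b) With finite support, the recursion is well defined and*
$$T_\ell(p)=\max\Big\{\sum_a x_a(By)_a:\ 0\le x\le FB^{-1},\ \sum_ax_a=p\Big\}.\tag{3}$$
*In general, $T_\ell(p)$ is the limit of (3) when wages are rounded within finite partitions into charged intervals and the mean absolute rounding error tends to zero.*

The vector $FB^{-1}$ is the distribution of a latent index. Given that index, all pooled types share one wage distribution, whose mean is the corresponding entry of $By$. Formula (3) trims this conditional mean in place of the wage. Wage variation around it can no longer be attributed to type.

The theorem also sets two limits. SZP's lower bound $\bar\mu$ for Type 1 is not improved at any order. And orders above $k+1$ have no further identifying power.

### 3.3 Bounds with a Binary Instrument

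**Corollary 3.2.** *Let $k=1$, let Assumptions 1–3 hold for any $r\ge2$, and let $F$ have density $f$ with respect to $H_1$. Then for $0<p<h_0$,*
$$T_1(p)=\int y\,(f-\gamma)_+\,dH_1,\qquad\text{where }\int(f-\gamma)_+\,dH_1=p.$$

For an example, let wages lie in $\{-1,0,1\}$, and take
$$H_1\propto(1-2\epsilon,\epsilon,\epsilon),\qquad F\propto(0,\tfrac12,\tfrac12),\qquad p_1=h_0/2,\qquad0<\epsilon<\tfrac13.$$
Give Type 1 the law $(0,1-x,x)$, and give Types 2 and 4 the law $(0,x,1-x)$. Mean dominance holds for every $x\in[\frac12,1]$, which is SZP's whole interval. Stochastic dominance holds for every $x\in[\frac12,1-\epsilon]$. Corollary 3.2 gives the single point $\mu_1=\frac12$.

## 4 Application to Two Selection Models

We now evaluate the sharp upper bound $UB=T_\ell(p)/p$ for always-working men, where $p=p_1$. The data come from a parametric model, but the researcher imposes only Assumptions 1–3.

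### 4.1 Results under the Normal Model

Let $U$ be standard normal and independent of $V$, and let
$$Y^*(1)=\mu+\sigma\big(-\rho\,\Phi^{-1}(V)+\sqrt{1-\rho^2}\,U\big),\qquad\sigma>0,\quad 0<\rho<1.\tag{4}$$
Assumption 3 then holds at every order. The true mean is Heckman's
$$\mu_1=\mu+\rho\sigma\lambda(p),\qquad\lambda(p)=\phi(\Phi^{-1}(p))/p.$$
Define
$$\Sigma=\sum_{j=1}^{\min(k,r-1)}\big(\Phi^{-1}(h_j)-\Phi^{-1}(p)\big)^{-2}.$$

**Theorem 4.1 (Convergence to Heckman's Correction).** *Let Assumptions 1–2 and (4) hold. Fix $\mu,\sigma,\rho,p,h_0$, and let $k$, $r$ and the other employment rates vary along any sequence. Then $UB\to\mu_1$ if and only if $\Sigma\to\infty$. In that case*
$$UB=\mu+\rho\sigma\lambda(p)\Big(1+\frac{1+o(1)}{2\Sigma}\Big).$$

If $h_k$ stays bounded away from one, the error has exact order $1/\min(k,r-1)$. The range $[h_0,h_k]$ may be arbitrarily short.

For fixed finite $r$, the sum $\Sigma$ is bounded. Every upper bound valid under mean dominance, stochastic dominance or a fixed order therefore stays a positive distance above $\mu_1$, however many values the instrument takes.

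As $\Sigma\to\infty$, the identified interval tends to $[\bar\mu,\mu_1]$, which runs from the uncorrected mean to the corrected one. Its width $\rho\sigma(\lambda(p)-\lambda(h_0))$ vanishes as $\rho\to0$. The width of SZP's interval tends instead to $\sigma\lambda(p/h_0)>0$.

### 4.2 Results under the Frank Copula

**Proposition 4.2.** *Let Assumptions 1–3 hold, and suppose $G_1/p\ge\beta H_1/|H_1|$ for some $\beta>0$. Then, whatever $k$ and $r$,*
$$UB-\mu_1\ge\min\Big(\beta,\frac{h_0-p}{p}\Big)\Big(\mathbb E[Y^*(1)\mid p\le V<h_0]-\mathbb E[Y^*(1)\mid h_0\le V<h_1]\Big).$$

Suppose a nondegenerate wage and $1-V$ are joined by a Frank copula with parameter $\vartheta>0$. Up to positive factors in each argument, the copula density is $(1-x(a)x(v))^{-2}$, where $x(a)=(1-e^{-\vartheta a})/\sqrt{1-e^{-\vartheta}}$. This is a power series in $x(a)x(v)$ with positive coefficients, so Assumption 3 holds at every order by the Cauchy–Binet formula.

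The density is also bounded above and away from zero, so $\beta$ can be chosen independently of the instrument. The last factor in the proposition is at least
$$\mathbb E[Y^*(1)\mid p\le V<h_0]-\mathbb E[Y^*(1)\mid V=h_0]>0.$$
For fixed $p$ and $h_0$, the sharp upper bound therefore stays away from the truth.

## 5 Estimation and Inference

Consider $n$ independent observations with $k=\lceil\log n\rceil$ and equally likely $(D,Z)$ cells. Let $P_n$ be the normal model (4), with $\mu,\sigma,\rho,p,h_0$ and $h_k$ fixed and the numbers $\Phi^{-1}(h_j)$ equally spaced.

Let $\mathcal M_n$ contain all structures with these cells that satisfy Assumptions 1–3 with $r=\infty$ and $\mathbb E[Y^*(1)^4]\le\bar M$. The constant $\bar M$ exceeds the fourth moment under (4). For $0<a<1$, an upper confidence limit $\hat\mu_n$ is *honest* if
$$\liminf_n\ \inf_{P\in\mathcal M_n}P\big(\hat\mu_n\ge\mu_1(P)\big)\ge1-a.$$
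Put
$$e_n=\frac{\sigma\sqrt{1-\rho^2}\;\lambda(p)\,\big(\Phi^{-1}(h_0)-\Phi^{-1}(p)\big)}{2\sqrt{2\log n}}.$$

**Theorem 5.1 (Exact Limit of Honest Inference).** *In this design:*

*(a) Every honest limit satisfies $\liminf_nP_n\big(\hat\mu_n\ge\mu_1+(1-\epsilon)e_n\big)\ge1-a$ for all $\epsilon>0$.*

*(b) There is a limit with coverage at least $1-1/n$ on $\mathcal M_n$ such that $P_n\big(\hat\mu_n\le\mu_1+(1+\epsilon)e_n\big)\to1$ for all $\epsilon>0$.*

The limit in (b) is the supremum of $\mu_1(P)$ over all $P\in\mathcal M_n$ that satisfy
$$\Big|\sqrt{P(E)}-\sqrt{\hat P(E)}\Big|\le2\sqrt{\log(32n^3)/n}\tag{5}$$
for every event $E=\{D=d,Z=z,S=1,Y\in A\}$ with $A$ an interval. Here $\hat P$ is the empirical distribution. The procedure does not use normality.

The slow rate has a simple source. The information in $\ell$ marginal types lies a multiple of $\ell$ standard deviations down the wage distribution. A sample reaches only about $\sqrt{2\log n}$ standard deviations.

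## 6 Conclusion

Under Assumption 3, men who enter employment because of the instrument restrict how the wages of always-employed men can be divided among types. Theorem 3.1 extracts all of this information about the type means. In the normal model it can replace Lee's upper bound by Heckman's value, although honest inference approaches that value only at a logarithmic rate.

These gains require a stronger assumption than mean dominance, and we have not applied them to data. The direction of the ranking would need checking first. In 16 of the 20 cells of SZP's Table 6, the upper intersection bounds for Types 4 and 12 coincide. By their formulas, this indicates that employed men's estimated mean wage is, up to rounding, at least as high at $Z=1$ as at $Z=0$. Positive selection predicts the opposite weak inequality.

## Appendix: Proofs

### A.1 Facts on Total Positivity

A matrix is (strictly) $TP_r$ if its minors of order at most $r$ are nonnegative (positive). We use four standard facts (Karlin, 1968; Pinkus, 2010).

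- **Cauchy–Binet.** Products of $TP_r$ matrices are $TP_r$.
- **Fekete's criterion.** A matrix is strictly $TP_r$ if all minors of order at most $r$ on consecutive rows and consecutive columns are positive.
- **Whitney's theorem.** Every $TP_\infty$ matrix is a limit of strictly $TP_\infty$ matrices.
- **The exponential kernel.** The kernel $e^{\theta y}$ is strictly $TP_\infty$.

Condition (1) says that the signed measure $\det[P_{i_a}(dy_b)]$ is nonnegative on $\{y_1<\dots<y_s\}$. It therefore survives multiplying all the measures by one nonnegative function. Strictness also survives if that function is positive.

Condition (1) survives weak limits as well. This is immediate for intervals whose endpoints are not atoms of the limits, and other intervals follow by approximation.

**Lemma A.1.** *Let $u$ be a positive row vector. The stacked matrix $(u;A)$ is (strictly) $TP_\infty$ if and only if $A'=AK_u^{-1}$ is.*

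*Proof.* We have $(u;A)=(|u|e_1;A')K_u$, where $e_1$ is the first unit vector. The minor of $K_u$ on rows $a_1<\dots<a_s$ and columns $b_1<\dots<b_s$ is positive if $a_1\le b_1<a_2\le b_2<\cdots$, and zero otherwise. Cauchy–Binet gives the "if" statement. When $A'$ is strict, the term with index set $\{1,b_2,\dots,b_s\}$ is positive.

Conversely, suppose $(u;A)$ is strict. Column $b$ of $A'$ is a positive multiple of $A_{\cdot b}/u_b-A_{\cdot,b-1}/u_{b-1}$, with the second term absent for $b=1$. A minor of $A'$ on columns $1,\dots,s$ is thus a positive multiple of the same minor of $A$. A minor on columns $b+1,\dots,b+s$, with $b\ge1$, is a positive multiple of the minor of $(u;A)$ that adds row $u$ and column $b$. By Fekete's criterion, $A'$ is strict. The nonstrict case follows from Whitney's theorem and continuity. ∎

### A.2 Proof of Theorem 3.1

Call $(G_1,\dots,G_J)$ a *splitting* if it has masses $\pi_i$, sums to $F$ and satisfies Assumption 3(a).

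Every splitting is consistent with the data. To see this, keep the law of $(V,Y^*(0))$. On pooled type $i$, draw $Y^*(1)$ from $G_i/\pi_i$, and leave it unchanged elsewhere.

*Necessity.* The $TP_2$ property orders the means. Since $\ell+1\le r$, each $G_a$ lies in $\mathcal C_\ell$. Hence $G_1+\dots+G_i$ is feasible in (2).

*Finite support.* By Assumption 3(b) and Lemma A.1, every $u$ in the recursion is positive. Applying the lemma $\ell$ times gives
$$(H_\ell;\dots;H_1;A)\text{ is (strictly) }TP_\infty\iff AB^{-1}\text{ is (strictly) }TP_\infty.\tag{6}$$
In particular, $\mathcal C_\ell=\{xB:x\ge0\}$. Since $B$ is stochastic, (3) follows. Since $B$ is also $TP_2$, the entries of $By$ are nondecreasing.

Cut $FB^{-1}$, from the bottom up, into consecutive slices of masses $\pi_J,\dots,\pi_1$. Stack the slices as the rows of a matrix $X$. Only the diagonal term of a minor of $X$ can be nonzero, so $X$ is $TP_\infty$.

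We claim that $(H_k;\dots;H_1;XB)$ is $TP_r$. For $\ell=k$ this is (6). Otherwise $\ell=r-1$, and we approximate $X$ by strict matrices $X'$. Any $r$ or fewer consecutive rows lie within $(H_k;\dots;H_1)$ or within $(H_\ell;\dots;H_1;X'B)$. Both blocks are strictly $TP_r$. Fekete's criterion and a passage to the limit prove the claim.

The rows of $XB$ therefore form a splitting that attains every $T_\ell(p_i)$ at once.

*General wages.* Let $T^{(n)}$ be the value for the $n$th partition. Rounding preserves feasibility in (2), so $\liminf T^{(n)}\ge T_\ell$.

The splittings just constructed are dominated by the rounded versions of $F$, so they are tight and uniformly integrable. Along a further subsequence of any subsequence, they converge with their first moments to a splitting of $F$. By necessity, $\limsup T^{(n)}(p_i)\le T_\ell(p_i)$. The limit splitting thus attains every $T_\ell(p_i)$. The argument applies to any choice of the $p_i$, which proves (b).

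*The remaining vectors.* For a splitting, put $L_i=\sum_{a\le i}\int y\,dG_a$. This is concave as a function of $p_i$. Let $L^*$ be the corresponding sequence for a target vector in (a). Start from the splitting above, for which $L\ge L^*$.

For $v\in[0,1]$, replace each $G_a$ with $a\in\{i,i+1\}$ by
$$(1-v)G_a+v\,\pi_a\frac{G_i+G_{i+1}}{\pi_i+\pi_{i+1}}.$$
This multiplies two adjacent rows by a nonnegative matrix with determinant $1-v$, so the result is again a splitting. Only $L_i$ changes, and it falls to the chord between its neighbours as $v$ rises to one. Choose $v$ so that $L_i$ becomes the larger of $L_i^*$ and that chord.

Cycle through $i=1,\dots,J-1$ indefinitely. Then $L$ decreases to a limit $L^\infty\ge L^*$. Wherever $L^\infty-L^*$ is positive, it is at most its own chord. It vanishes at both ends, so it cannot have a positive maximum. Thus $L^\infty=L^*$, and a weak limit of the splittings attains the target.

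Finally, the coordinate bounds follow from the ordering of the means. Because $T_\ell$ is concave, they are attained by vectors that take at most two values. ∎

### A.3 Proofs of Corollary 3.2 and Proposition 4.2

*Corollary 3.2.* A measure $G$ is feasible in (2) exactly when it has mass $p$ and both $g=dG/dH_1$ and $f-g$ have nonnegative, nondecreasing versions. The function $(f-\gamma)_+$ qualifies.

For any other feasible $g$, the difference $g-(f-\gamma)_+$ is nonnegative on $\{f\le\gamma\}$. On $\{f>\gamma\}$ it equals the nonincreasing function $\gamma-(f-g)$. It therefore changes sign at most once, from positive to negative. Its integral is zero, so its integral against $y$ is nonpositive. ∎

*Proposition 4.2.* Put $\bar H=H_1/|H_1|$ and $\delta=\min(\beta p,h_0-p)$. On any finite partition into charged intervals, $B$ is upper triangular with first row $\bar H$. The first entry of $G_1B^{-1}$ is therefore at least $\beta p$, and so $(G_1-\delta\bar H)B^{-1}\ge0$. Since the partition is arbitrary, $G_1-\delta\bar H\in\mathcal C_\ell$.

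The measures $\bar H$ and $F-G_1$ also lie in the cone. It follows that
$$G_1-\delta\bar H+\delta\,\frac{F-G_1}{h_0-p}$$
is feasible in (2). Its first moment gives the inequality. ∎

### A.4 Lemmas for the Normal Model

Subtract $\mu$ and measure wages in units of $\sigma\sqrt{1-\rho^2}$. Writing $Y$ for $Y^*(1)$, we have
$$Y=\theta+U,\qquad\theta=-\kappa\Phi^{-1}(V),\qquad\kappa=\rho/\sqrt{1-\rho^2}.$$
Let $w$ be the density of $\theta$. Put $b_j=-\kappa\Phi^{-1}(h_j)$ and $c=-\kappa\Phi^{-1}(p)$, so that $c>b_0>b_1>\cdots$ and $w(c)=p\lambda(p)/\kappa$.

The density of $F$ is $\phi\tilde f$, where
$$\tilde f(y)=\int_{b_0}^\infty e^{xy-x^2/2}w(x)\,dx.$$
The density of $H_j$ is the same expression with the integral taken over $(b_j,b_{j-1})$. Assumption 3 follows from the strict total positivity of $e^{xy}$. Constants $C$ in this subsection depend only on $\kappa,b_0,c$.

Given $\alpha_1,\dots,\alpha_\ell\le b_0$, let $\mathcal L_j=\prod_{i\le j}(\partial-\alpha_i)$. Let $Q_j$ be the convolution of the functions $e^{\alpha_ix}1[x\ge0]$ for $i\le j$. Each $Q_j$ is log-concave.

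Take standard exponentials $E_j$, independent of each other and of $(\theta,U)$, and define
$$\Xi=Y-\sum_{j\le\ell}\frac{E_j}{\theta-\alpha_j}\quad\text{if }\theta>b_0,\qquad\Xi=-\infty\quad\text{otherwise}.$$
Given $\theta=x>b_0$, the pair $(\Xi,Y)$ has density
$$e^{x\xi-A(x)}\phi(y)Q_\ell(y-\xi),\qquad A(x)=x^2/2-\sum_j\log(x-\alpha_j).\tag{7}$$
On $\{\theta>b_0\}$, its density is therefore $\phi(y)Q_\ell(y-\xi)\mathcal L_\ell\tilde f(\xi)$.

By (7), $M(\xi)=\mathbb E[Y\mid\Xi=\xi,\theta]$ does not depend on $\theta$. By log-concavity, $M$ is nondecreasing. Define $t$ by $P(\Xi>t)=p$, and put
$$s=M(t),\qquad\Psi(\alpha)=\mathbb E[Y;\Xi>t],\qquad I=1+\sum_j(c-\alpha_j)^{-2}.$$
Then $s>t$. Monotonicity of $M$ also gives $|s|\le\mathbb E|Y|/\min(p,h_0-p)$.

**Lemma A.2.** *(a) We have $\Psi(\alpha)-p\mu_1\ge C^{-1}e^{-CI}$.*

*(b) If $I\to\infty$, then*
$$\Psi(\alpha)-p\mu_1\sim\frac{w(c)}{2I},\qquad t=c-\sum_j\frac1{c-\alpha_j}+o(\sqrt I).$$

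*Proof.* Let $\zeta=(c-b_0)/4$. For $|x-c|\le3\zeta$, the ratios $(c-\alpha_j)/(x-\alpha_j)$ are bounded above and away from zero. They tend to one uniformly as $x\to c$. The same is then true of $A''(x)/I$.

(a) The events $\{\Xi>t\}$ and $\{\theta>c\}$ have equal probability, so
$$\Psi-p\mu_1=\mathbb E[(M(\Xi)-s)_+;\,b_0<\theta\le c]+\mathbb E[(s-M(\Xi))_+;\,\theta>c].$$
Suppose $s\le c$, and let $q(x)=\mathbb E[(M(\Xi)-s)_+\mid\theta=x]$. Jensen's inequality gives $q(c+\zeta)\ge\zeta$, and $q(x)\le C$ for $|x-c|\le3\zeta$.

By (7), $e^Aq$ is log-convex. For $x\in(c-\zeta,c)$, apply this at $x$ and at $2(c+\zeta)-x$ to get $\zeta^2\le Ce^{CI}q(x)$. Integrating against $w$ proves (a). If $s>c$, use $(s-M)_+$ and reflect the three points about $c$.

(b) For $x>b_0$, let $X(x)=x+U-\sum_jE_j/(x-\alpha_j)$. This increasing random function is independent of $\theta$, and $\Xi=X(\theta)$. Its mean is $A'(x)$, its variance is $A''(x)$, and its fourth central moment is at most $9A''(x)^2$.

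Consider any threshold $t'=A'(c)+z\sqrt I$ with $z\to z_0$. Let $\Theta=\inf\{x>b_0:X(x)>t'\}$, so that $\{\Xi>t'\}=\{\theta>\Theta\}$.

Lyapunov's theorem, applied to $X(c+v/\sqrt I)$, gives $\sqrt I(\Theta-c)\Rightarrow N(z_0,1)$. Markov's inequality gives
$$P(\sqrt I\,|\Theta-c|>v)=O(v^{-4})\quad\text{uniformly for }0<v\le\zeta\sqrt I.$$
Thus $P(|\Theta-c|>\zeta)=O(I^{-2})$, and $I(\Theta-c)^2$ is uniformly integrable off that event. It follows that
$$P(\Xi>t')-p=-\mathbb E\int_c^\Theta w=-\frac{w(c)z_0+o(1)}{\sqrt I}.$$
By monotonicity in $t'$, the threshold $t$ has $z\to0$. This proves the formula for $t$.

For this threshold,
$$\mathbb E[\theta;\Xi>t]-p\mu_1=-\mathbb E\int_c^\Theta(x-c)w(x)\,dx\sim-\frac{w(c)}{2I}.$$
Next, use $\mathbb E[U;U>v]=\phi(v)$ and change variables from $\theta$ to $U$. This gives
$$\mathbb E[U;\Xi>t]=\mathbb E\big[w(\Theta)/X'(\Theta);\,\Theta>b_0\big].$$
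We have $X'\ge1$, and $X'(c)$ has mean $I$ and fourth central moment $O(I^2)$. So $I/X'(\Theta)$ tends to one in probability, never exceeds $I$, and is bounded outside an event of probability $O(I^{-2})$. Hence $\mathbb E[U;\Xi>t]\sim w(c)/I$. Adding the two terms proves (b). ∎

**Lemma A.3.** *Let $m\le k$ and $b_{j-1}\le\alpha_j\le b_0$ for $j\le m$. Let $G$ have density $\phi\psi$ on an open interval, with $\psi^{(m-1)}$ locally absolutely continuous. Suppose that $\prod_{j\in\mathcal J}(\partial-\alpha_j)\psi\ge0$ almost everywhere there, for every $\mathcal J\subseteq\{1,\dots,m\}$. Then $(H_m,\dots,H_1,G)$, restricted to that interval, is $TP_\infty$. Consequently,*
$$T_\ell(p)\ge\Psi(b_0,\dots,b_{\ell-1}).$$

*Proof.* We use the following form of the mean value theorem of Pólya (1922). If $x_1<\dots<x_q$ and $\prod_i(\partial-x_i)\psi\ge0$, then the determinant of $(e^{x_1y},\dots,e^{x_qy},\psi(y))$ at ordered points is nonnegative. To see this, divide by $e^{x_1y}$, difference adjacent columns, write the differences as integrals, and induct on $q$.

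By multilinearity, it suffices to apply this with exponents $x_j\in(b_j,b_{j-1})$, $j\in\mathcal J$, taken in increasing order. Write
$$\partial-x_j=(\partial-\alpha_j)+(\alpha_j-x_j).$$
Expanding the product gives a nonnegative combination of the assumed inequalities. This proves the first claim.

For the second, take $\alpha_j=b_{j-1}$ and $G=P(Y\in\cdot\,,\Xi>t)$. Both $G$ and $F-G$ have densities of the form $\phi\cdot(Q_\ell*g)$ with $0\le g\le\mathcal L_\ell\tilde f$. Each factor $\partial-\alpha_j$ removes one exponential from the convolution, so the hypothesis holds. Thus $G$ is feasible in (2). ∎

The reverse inequality must tolerate sampling error. Take $\alpha=(b_1,\dots,b_\ell)$ and $\delta>0$. For a measure $P$, define
$$\Lambda_0P(y)=\int_{(y-\delta,y]}\frac{dP}{\phi},\qquad\Lambda_jP(y)=\Lambda_{j-1}P(y)-e^{b_j\delta}\Lambda_{j-1}P(y-\delta).$$
In the normal model,
$$\Lambda_jH_i(y)=\int_{b_i}^{b_{i-1}}\prod_{a=1}^{j}\big(1-e^{(b_a-x)\delta}\big)\Big(\int_{y-\delta}^ye^{xv}dv\Big)e^{-x^2/2}w(x)\,dx.\tag{8}$$
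For $i\le j$, this has sign $(-1)^{i-1}$. The same integral over $(b_0,\infty)$ gives $\Lambda_jF>0$.

**Lemma A.4.** *Let $\tau=(\ell+2)\delta$, $R\ge s$, $\eta\ge0$ and $W=1+|t|+|s|+|R|$, with $W\tau\le1$. Let $F'$ and $H'_j$ come from any structure satisfying Assumptions 1–3 with $\min(k,r-1)\ge\ell$. Let $G'$ and $F'-G'$ lie in its cone $\mathcal C'_\ell$.*

*Suppose that $F'$ gives positive mass to every interval of length $\delta$ in $[t-2\tau,R]$. Suppose also that, on $[t-\tau,R]$,*
$$(-1)^{i-1}\Lambda_jH_i'\ge0\quad(1\le i\le j\le\ell),\qquad\Lambda_\ell F'\le(1+\eta)\Lambda_\ell F.\tag{9}$$
*Then*
$$\int(y-s)\,dG'\le(1+\eta)e^{|b_0|\tau}(\Psi-sp)+CW^2\tau+\int_{y>R-\tau}(y-s)_+\,dF'.$$

*Proof. Step 1: signs.* Fix $y\in[t-\tau,R]$ and $1\le j\le\ell$. Form the matrix $N$ whose rows are $\Lambda_0H'_j,\dots,\Lambda_0H'_1,\Lambda_0G'$, evaluated at $y-j\delta,\dots,y$. It is $TP_\infty$.

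The operator $\Lambda_j$ combines these columns with coefficient one on the last. Replace the last column by that combination and expand along it:
$$0\le\det N=N_0\,\Lambda_jG'(y)+\sum_{i=1}^j(-1)^iN_i\,\Lambda_jH_i'(y).$$
The $N_i$ are nonnegative minors, and $N_0>0$ by Assumption 3(b). The sum is nonpositive by (9), so $\Lambda_jG'(y)\ge0$. The same argument applies to $F'-G'$.

*Step 2: smoothing.* Convolve a smooth probability density on $[0,\delta]$ with $1_{[0,\delta)}$ and with the functions $e^{b_jx}1_{[0,\delta)}(x)$, $1\le j\le\ell$. Normalize the result to a probability density $\omega$, supported in $[0,\tau]$.

For every $P$, the function $\mathcal L_j(\omega*(P/\phi))$ is the convolution of $\Lambda_jP$ with a nonnegative kernel on $[0,\tau]$ that does not depend on $P$. Hence $\psi=\omega*(G'/\phi)$ satisfies, on $[t,R]$,
$$\mathcal L_j\psi\ge0\quad(0\le j\le\ell),\qquad\mathcal L_\ell\psi\le(1+\eta)\,\omega*\mathcal L_\ell\tilde f\le(1+\eta)e^{|b_0|\tau}\mathcal L_\ell\tilde f.$$

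*Step 3: expansion.* Solving the first-order equations one at a time gives, for $y\ge t$,
$$\psi(y)=\sum_{j=0}^{\ell-1}\mathcal L_j\psi(t)\,Q_{j+1}(y-t)+\int_t^yQ_\ell(y-\xi)\,\mathcal L_\ell\psi(\xi)\,d\xi.$$
Multiply by $(y-s)\phi(y)$ and integrate over $[t,R]$. Keeping $\xi\le R$, extend each $y$-integral to infinity. Since $R\ge s$, this can only increase the result.

By log-concavity, the ratio
$$\frac{Q_{j+1}(x)}{Q_j(x)}=\int_0^\infty e^{b_{j+1}v}\,\frac{Q_j(x-v)}{Q_j(x)}\,dv$$
is nondecreasing in $x>0$. So each density proportional to $\phi\,Q_j(\cdot-t)$, $j\le\ell$, has mean at most $s$. The terms of the sum therefore contribute nonpositively.

For $\xi\ge t$, the $y$-integral is nonnegative because $M(\xi)\ge s$. Step 2 now gives
$$\int_t^R(y-s)\phi\psi\,dy\le(1+\eta)e^{|b_0|\tau}\,\mathbb E[Y-s;\Xi>t].$$

*Step 4: removing the smoothing.* On the relevant range, $\phi(x+v)/\phi(x)=1+O(W\tau)$ for $0\le v\le\tau$. The left side above thus equals
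$$\int(x-s)\chi(x)\,dG'(x)+O(W^2\tau),\qquad\chi(x)=\int\omega(v)1[t\le x+v\le R]\,dv.$$
Here $0\le\chi\le1$, with $\chi=1$ on $[t,R-\tau]$. Since $t<s$, we have $(x-s)(1-\chi(x))\le(x-s)_+1[x>R-\tau]$. Using $G'\le F'$ completes the proof. ∎

### A.5 Proof of Theorem 4.1

Apply Lemma A.4 to the normal model itself, with $\eta=0$. Let $\delta\to0$ and then $R\to\infty$. Together with Lemma A.3, this gives
$$\Psi(b_0,\dots,b_{\ell-1})\le T_\ell(p)\le\Psi(b_1,\dots,b_\ell).$$
For both vectors, $I=\Sigma/\kappa^2+O(1)$.

If $\Sigma$ is bounded along a subsequence, Lemma A.2(a) keeps $UB-\mu_1$ away from zero along it. If $\Sigma\to\infty$, Lemma A.2(b) gives
$$UB-\mu_1\sim\frac{w(c)\kappa^2}{2p\Sigma}=\frac{\kappa\lambda(p)}{2\Sigma}.$$
Multiplying by $\sigma\sqrt{1-\rho^2}$ restores the original units. ∎

### A.6 Proof of Theorem 5.1

Let $L=\sqrt{2\log n}$ and fix $0<\epsilon<1/2$. In normalized units, $e_n=w(c)(c-b_0)/(2pL)$.

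**(a)** Take $\ell=\lceil(1+2\epsilon)(c-b_0)L\rceil$ and $\alpha=(b_0,\dots,b_0)$. Lemma A.2(b) gives
$$t\sim-(1+2\epsilon)L,\qquad\Psi/p-\mu_1\sim e_n/(1+2\epsilon).$$

Restrict $F$ and each $H_j$ to $(t,\infty)$, and rescale each to its original mass. Call the results $F'$ and $H'_j$. Together with the splitting $G_i'=\pi_iF'/h_0$, they satisfy Assumption 3 with $r=\infty$.

Every employed man has $\theta>b_k$, where $b_k$ is fixed, and $\Phi(t-b_k)=o(1/n)$. The laws of the two samples of size $n$ are therefore within $o(1)$ in total variation.

Let $G=P(Y\in\cdot\,,\Xi>t)$, with density $\phi\psi$. It has mass $p$ and is carried by $(t,\infty)$. On that interval, $(\partial-b_0)^j\psi$ and $(\partial-b_0)^j(\tilde f-\psi)$ are nonnegative for every $j$. For $j\le\ell$, this holds as in Lemma A.3. For $j\ge\ell$, the two functions equal $(\partial-b_0)^j\tilde f\ge0$ and $0$.

Lemma A.3, with $m=k$, places $G$ and $F|_{(t,\infty)}-G$ in $\mathcal C'_k$. Since $F'$ is a multiple of $F|_{(t,\infty)}$ with factor at least one, $F'-G$ lies in $\mathcal C'_k$ too.

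Theorem 3.1 now supplies a structure with observables $F',H'_j$ and Type 1 mean at least $\Psi/p$. Leave the wages of women and of never-employed men unchanged. The law of $Y^*(1)$ is then at most $1+o(1)$ times the normal law, so this structure belongs to $\mathcal M_n$ for large $n$.

Honesty and the total variation bound give $P_n(\hat\mu_n\ge\Psi/p)\ge1-a-o(1)$. Since $\epsilon$ is arbitrary, (a) follows.

**(b)** We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). Suppose a class of events picks out at most $\mathsf S$ subsets of any $2n$ points. Then each of
$$\sup_E\frac{P(E)-\hat P(E)}{\sqrt{P(E)}}\qquad\text{and}\qquad\sup_E\frac{\hat P(E)-P(E)}{\sqrt{\hat P(E)}}$$
is at most $2\sqrt{\log(4\mathsf S/v)/n}$ with probability at least $1-v$.

Our class has $\mathsf S\le4n^2$. Taking $v=1/(2n)$ shows that the true law satisfies (5) with probability at least $1-1/n$. This proves coverage.

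Now suppose $P_n$ satisfies (5), and let $P'\in\mathcal M_n$ be any other structure that does. The estimates below are uniform in $P'$. We apply Lemma A.4 with
$$\ell=\lfloor(1-2\epsilon)(c-b_0)L\rfloor,\qquad\delta=L^{-5},\qquad R=\sqrt L.$$
Since $\ell/k\to0$, we have $b_\ell\to b_0$. Lemma A.2(b) gives
$$t\sim-(1-2\epsilon)L,\qquad\Psi/p-\mu_1\sim e_n/(1-2\epsilon).$$

Write $F_z=F+H_1+\dots+H_z$. On $[t-2\tau,R]$, the density of $F_z$ divided by $\phi$ lies between $e^{-O(L)}$ and $e^{O(L)}$. Any interval $A$ of length $\delta$ in this range therefore has $F_z(A)\ge n^{-(1-\epsilon)^2-o(1)}$.

By (5), for large $n$ every subinterval $A'\subseteq A$ satisfies
$$|F'_z(A')-F_z(A')|\le n^{-\epsilon/2}F_z(A).$$
In particular, $F'(A)>0$. Integration by parts gives $|\Lambda_0F'_z-\Lambda_0F_z|\le n^{-\epsilon/2+o(1)}$. Differencing in $z$ and passing to $\Lambda_j$ multiplies this error by at most $2\cdot3^\ell=n^{o(1)}$.

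The true quantities are much larger than this error. Restricting (8) to the middle third of $(b_i,b_{i-1})$ gives
$$|\Lambda_jH_i|\ge e^{-O(L)}(\delta/k)^{\ell+1}=e^{-O(L\log L)}=n^{-o(1)}\qquad(i\le j\le\ell).$$
Restricting to $(b_0+1,b_0+2)$ gives the same lower bound for $\Lambda_\ell F$. Hence (9) holds with $\eta=n^{-\epsilon/3}$ for large $n$.

Take $G'=G'_1$ in Lemma A.4. We have $W^2\tau=O(L^{-2})$. The fourth-moment bound makes the tail term $O(R^{-3})=o(1/L)$. Applying (5) to the women's cell $Z=k$ gives $|G_1'|=p+o(1/L)$. Therefore
$$\mu_1(P')\le\frac{\Psi}{p}+o(1/L)=\mu_1+\frac{1+o(1)}{1-2\epsilon}\,e_n.$$
Since $\epsilon$ is arbitrary, (b) follows. ∎
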